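# Three Local Steps Let Federated Averaging Climb the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The server weights of federated averaging (FedAvg) can be modeled by a stochastic differential equation (SDE) whose drift is the expected client update. We ask whether this drift descends any function at all when every client has the same loss and the gradient noise is isotropic and Gaussian. The answer changes at three local steps. With two steps, the drift is an exact mirror descent flow on an explicit modified loss. With three or more, it can follow any prescribed vector field along a plane of minimizers, including periodic and chaotic fields, and the loss can be weakly quasi-convex. The server can also climb a coercive loss forever. For $E\ge3$ steps of size $\eta$ on a $\mu$-smooth loss with $\eta\mu E\le1/2$, noise covariance $\sigma^2I$ and dimension $d\ge3$, the worst-case rate of ascent is $\Theta((\eta\mu E)^4\eta\sigma^2d)$. Ascent also occurs in the discrete algorithm. For every learning rate, we construct a coercive loss with a unique stationary point on which one client running SGD is ergodic, while two such clients that average every three steps diverge almost surely.

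## 1 Introduction

FedAvg (McMahan et al., 2017) alternates between local stochastic gradient descent (SGD) on each client and an average of the resulting models on a server. Its failures are usually traced to differences between the clients' data. When all clients sample the same distribution, it is commonly viewed as SGD with a small bias.

Overman & Klabjan (2025) describe the server weights by an SDE in which the client and server learning rates enter separately. If only the server rate decays, they bound the time-averaged squared gradient by a vanishing term plus a multiple of the client rate. A bound of this kind leaves the behavior of the weights open. They could settle near a stationary point, move in a cycle, or ascend a gentle slope indefinitely.

The usual way to describe the bias of an optimizer is to find a modified loss that it does minimize. We ask whether the server drift has one in the most favorable setting, with identical clients and additive isotropic Gaussian noise. Each client then simulates a reversible Langevin diffusion, and the server only takes an average. Neither operation has an obvious preferred direction.

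Their combination does have one. Averaging repeatedly collapses the spread of the client models, and a loss shaped like a screw converts the regrowth of this spread into motion along its axis. We prove the following.

1. With two local steps, the drift has an exact modified loss. With more steps, its circulation around a loop of stationary points first appears at order $\eta^6$, and we compute the coefficient for a general loss.
2. Every smooth vector field with bounded derivatives is the leading part of the drift on the minimizers of an explicit loss. One loss works for all $E\ge3$ and all sufficiently small client rates. Consequently, no modified loss exists in general.
3. We determine the fastest rate at which the loss can grow along the SDE. The upper and lower bounds match in every parameter up to absolute constants.
4. For ordinary discrete FedAvg, we construct a loss on which the weights diverge exactly when there are at least two clients and at least three local steps, up to any prescribed maximum number of steps.

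Section 2 reviews earlier work and Section 3 sets up the model. Section 4 concerns modified losses, Section 5 constructs arbitrary dynamics, and Section 6 treats ascent. All proofs are in Appendix A.

## 2 Related Work

Modified losses for gradient descent and SGD were derived by Barrett & Dherin (2021) and Smith et al. (2021). For quadratic clients, Charles & Konečný (2021) showed that FedAvg is gradient descent on a surrogate loss. Charles & Rush (2022) studied when iterated gradient steps form a conservative field, and exhibited circular FedAvg trajectories. Their example has two different non-convex clients and many local steps. Our examples have identical clients, three local steps and an arbitrarily small learning rate.

Noise biases FedAvg even when the clients agree. Glasgow et al. (2022) used this iterate bias to prove sharp convex lower bounds. Mangold et al. (2025) and Tang & Peng (2026) expanded the stationary bias for strongly convex losses. These results measure how far the weights sit from the minimizer. Without convexity, we find that averaging can remove the stationary distribution altogether.

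The closest work concerns motion along a manifold of minimizers. Li et al. (2022) derived the limiting diffusion of SGD on such a manifold. For isotropic noise, it is Brownian motion plus a gradient flow of a sharpness measure. Gu et al. (2023) derived the corresponding diffusion for Local SGD and showed that local steps strengthen its drift. Rotation around a circle of minimizers was observed by Damian et al. (2021) and proved in the "$k$-phase motor" example of Li et al. (2022). That rotation is powered by a noise covariance that varies with position. Our covariance is a constant multiple of the identity, and the motion is powered by averaging. It appears one order beyond these diffusion limits.

The principle that periodic driving and spatial asymmetry can turn unbiased noise into transport comes from the physics of Brownian ratchets (Reimann, 2002). To our knowledge, the threshold at three steps, the realization theorem and the ascent results below are new.

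## 3 Continuous-Time Formulation

There are $Q$ equally weighted clients with a common loss $F:\mathbb R^d\to\mathbb R$. From server weights $w$, client $k$ computes

$$
w_0^k=w,\qquad w_{j+1}^k=w_j^k-\eta\nabla F(w_j^k)+\eta N_j^k,\qquad 0\le j<E,
$$

where the $N_j^k\sim\mathcal N(0,\Sigma)$ are independent. Ordinary FedAvg is the Markov chain

$$
w\longmapsto w^+=\frac1Q\sum_{k=1}^Qw_E^k. \tag{1}
$$

Let $\hat M(w)$ and $\hat V(w)$ be the mean and covariance of $w^+-w$. The server SDE of Overman & Klabjan (2025) is

$$
dw(t)=\eta_0(t)\hat M(w(t))\,dt+\eta_0(t)\sqrt h\,\hat V^{1/2}(w(t))\,dB(t), \tag{2}
$$

where $h\eta_0(t)$ is the server learning rate. We call $\dot w=\hat M(w)$ the server flow. Equation (2) involves only two moments of the update, and we do not assume that the update is normal.

The following assumptions hold throughout.

**Assumption 3.1.** The loss $F$ is $C^3$ and bounded below, $\|\nabla^2F\|\le\mu$, and $\nabla^3F$ is bounded.

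**Assumption 3.2.** The client rate $\eta$ is constant. The function $\eta_0$ is positive, continuous and bounded, with $\varphi(t):=\int_0^t\eta_0\to\infty$ and $\int_0^\infty\eta_0^2<\infty$.

An example is $\eta_0(t)=1/(t+1)$. We do not require bounded gradients.

The drift $\hat M$ is Lipschitz. The covariance $\hat V$ is continuous, and it is bounded because $w_E^k$ lies within $\eta(1+\eta\mu)^E\sum_j\|N_j^k\|$ of the noiseless endpoint. Hence (2) has global weak solutions. Our statements apply to each of them.

## 4 Modified Losses

### 4.1 Two local steps

For $E=1$ the drift is $-\eta\nabla F$. For $E=2$ it is still a gradient, provided that we change the metric.

**Theorem 4.1.** *Let $E=2$ and $\eta\mu<1$. With $N\sim\mathcal N(0,\Sigma)$, define*

$$
W(w)=F(w)-\frac\eta2\|\nabla F(w)\|^2+\mathbb E F\big(w-\eta\nabla F(w)+\eta N\big).
$$

*Then*

$$
\hat M=-\eta\,(I-\eta\nabla^2F)^{-1}\nabla W.
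$$

*For $E\le2$ and $\eta\mu<1$, every solution of (2) satisfies $\sup_tF(w(t))<\infty$ and $\hat M(w(t))\to0$ almost surely.*

*Proof.* See Section A.3. ∎

The server flow is therefore mirror descent on $W$, with mirror map $\frac12\|w\|^2-\eta F(w)$. In particular, it has no periodic orbits.

### 4.2 More local steps

A gradient field has zero circulation around every loop. The next result identifies the first order at which the drift can fail this test on a set of stationary points.

**Theorem 4.2.** *Let $\Sigma=\sigma^2I$, and let $F$ be smooth with bounded derivatives of each order at least two. Let $\Gamma$ be a closed $C^1$ curve on which $\nabla F=0$. As $\eta\to0$ with $E$ and $\sigma$ fixed,*

$$
\oint_\Gamma\langle\hat M,dw\rangle=\frac12\binom{E+1}{4}\eta^6\sigma^4\oint_\Gamma\operatorname{Tr}\big(\nabla^2F\;d(\nabla^2\Delta F)\big)+O(\eta^7).
$$

*Proof.* See Section A.4. ∎

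The binomial coefficient is nonzero exactly when $E\ge3$. The integral couples the quadratic and quartic parts of the loss, which motivates the next construction.

## 5 Arbitrary Dynamics with Three Local Steps

Let $X$ be a smooth vector field on $\mathbb R^n$ that is bounded together with each of its derivatives. Write $w=(x,y)\in\mathbb R^n\times\mathbb C^n\cong\mathbb R^{3n}$, and define rotating coordinates by

$$
u_m+\mathrm iv_m=e^{-\mathrm ix_m}y_m.
$$

Fix a smooth, compactly supported function $\chi$ equal to $1$ near $0$. The *screw loss* of $X$ is

$$
F_X=\frac12\|y\|^2+\epsilon\psi,\qquad
\psi=\sum_{m=1}^n\chi(|y_m|)\Big[\frac{v_m^2-u_m^2}{2}+X_m(x)\,u_m^3v_m\Big], \tag{3}
$$

where $\epsilon>0$ is any number with $\epsilon\sup\|\nabla^2\psi\|\le1/20$.

Both $\psi$ and $\nabla\psi$ vanish at $y=0$. Thus $0.47\|y\|^2\le F_X\le0.53\|y\|^2$, and the Polyak–Łojasiewicz inequality $\|\nabla F_X\|^2\ge F_X$ holds. The minimizers form the plane $y=0$. They are all equally sharp, with Hessian eigenvalues $0$, $1-\epsilon$ and $1+\epsilon$.

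**Theorem 5.1.** *Let $F=F_X$ and $\Sigma=\sigma^2I$. For all $E\ge3$, $0<\eta\le1/E$ and $\sigma>0$, there is a number $c\asymp\eta^6\sigma^4E^4$ such that*

$$
\hat M_y(x,0)=0,\qquad \langle y,\hat M_y(x,y)\rangle\le-\tfrac12\eta E\|y\|^2,
$$

*and, for every $r\ge0$,*

$$
\big\|c^{-1}\hat M_x(\cdot,0)-X\big\|_{C^r}\le C_r\,\eta\sigma^2. \tag{4}
$$

*The constants do not depend on $E$, $\eta$, $\sigma$ or $Q$.*

*For every closed ball $\mathcal B\subset\mathbb R^n$, there is also a loss $F_{X,\mathcal B}$, minimized exactly on $y=0$, for which the same conclusions hold with (4) restricted to $\mathcal B$. This loss is weakly quasi-convex with parameter one:*

$$
\langle\nabla F_{X,\mathcal B}(w),w\rangle\ge F_{X,\mathcal B}(w)-F_{X,\mathcal B}(0)\quad\text{for all }w.
$$

*Proof.* See Section A.5. The number $c$ is given by (7). ∎

The plane of minimizers attracts every trajectory. On that plane, the server follows $X$ up to a change of speed and an error of order $\eta\sigma^2$.

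A compact hyperbolic invariant set of a flow persists, up to orbit equivalence, under $C^1$-small changes of the vector field (Katok & Hasselblatt, 1995, Section 18.2). For small $\eta\sigma^2$, the server flow can therefore have attracting periodic orbits and chaotic horseshoes. A periodic orbit rules out every function that strictly decreases along nonconstant trajectories. So Theorem 4.1 does not extend to $E\ge3$ for any choice of metric or modified loss.

The SDE follows these dynamics for all time. Let $\Phi_s$ be the flow of $X$. Suppose that $\mathcal K$ is compact and $\Phi_L(\mathcal K)\subset\operatorname{int}\mathcal K$ for some $L>0$. Let $\mathcal B$ contain the unit neighborhood of $\bigcup_{0\le s\le L}\Phi_s(\mathcal K)$.

**Corollary 5.2.** *Take $F=F_X$ or $F_{X,\mathcal B}$ in Theorem 5.1, and let $\nu>0$. Suppose that $\eta\sigma^2$ is sufficiently small. Start (2) in $\mathcal K\times\{0\}$ and measure time by $s=c\,\varphi(t)$. With probability at least $1-Ch$, where $C$ does not depend on $h$, all integers $k\ge0$ satisfy*

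$$
x(kL)\in\mathcal K,\qquad \sup_{0\le s\le L}\big\|w(kL+s)-\big(\Phi_s(x(kL)),0\big)\big\|\le\nu.
$$

*Proof.* See Section A.6. ∎

For example, let $X$ have the polar form $\dot\rho=\rho(1-\rho^2)$, $\dot\vartheta=1$ near the annulus $\mathcal K=\{1/2\le\rho\le2\}$. The server weights then circle forever on a weakly quasi-convex loss, even when the server learning rate tends to zero.

## 6 Ascent of the Loss

### 6.1 The server SDE

A constant field $X$ moves the weights along a line. The motion survives a slight upward tilt of that line, and this gives the fastest possible ascent.

**Theorem 6.1.** *Suppose that $\eta\mu E\le1/2$.*

*(a) For every $F$ and $\Sigma$, every solution of (2) almost surely satisfies*

$$
\limsup_{t\to\infty}\frac{F(w(t))}{\varphi(t)}\le4(\eta\mu E)^4\,\eta\operatorname{Tr}\Sigma.
$$

*(b) There is an absolute constant $c_0>0$ with the following property. If $E\ge3$, $d\ge3$ and $\Sigma=\sigma^2I\ne0$, then some coercive $\mu$-smooth loss with a unique stationary point satisfies*

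$$
\liminf_{t\to\infty}\frac{F(w(t))}{\varphi(t)}\ge c_0(\eta\mu E)^4\,\eta\operatorname{Tr}\Sigma
$$

*almost surely, for every initial point and all $Q$, $h$ and $\eta_0$.*

*Proof.* See Section A.7. ∎

By Theorem 4.1, the corresponding rate is zero for $E\le2$. For $E\ge3$, neither more clients nor any server schedule allowed by Assumption 3.2 prevents the ascent.

### 6.2 The discrete algorithm

The last result concerns the chain (1) itself and uses no continuous-time approximation. Write $w^{(T)}$ for the server weights after $T$ rounds.

**Theorem 6.2.** *Fix any $\eta,\sigma,\mu>0$ and any integer $\bar E\ge3$, and let $\Sigma=\sigma^2I$. There is a coercive $\mu$-smooth loss $F\in C^\infty(\mathbb R^3)$ whose only stationary point is a nondegenerate minimum, such that the following holds for all $Q\ge1$, all $1\le E\le\bar E$ and every initial point.*

*(a) If $Q=1$ or $E\le2$, the law of $w^{(T)}$ converges in total variation to a unique stationary distribution.*

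*(b) If $Q\ge2$ and $E\ge3$, then $\liminf_{T\to\infty}F(w^{(T)})/T>0$ almost surely.*

*Proof.* See Section A.8. ∎

Part (a) covers SGD and minibatch SGD with the same loss and learning rate. The proof shows that the leading velocity along the screw is $(1-1/Q)^2c$ per round. The first factor vanishes for one client, and the second vanishes for $E\le2$.

## 7 Conclusion

With identical clients and isotropic noise, the FedAvg drift descends a modified loss for up to two local steps. From three steps on, it can follow arbitrary dynamics and climb a coercive loss, and we have determined the worst-case rate of ascent.

These effects are slow. When $E\asymp1/\eta$, the speed in Theorem 5.1 is of order $\eta^2\sigma^4$, compared with $\eta\sigma^2$ for the known drift toward flatter minima. The losses in Section 6 also depend on the hyperparameters. We do not know whether the circulation in Theorem 4.2 matters in neural network training.

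## Impact Statement

The results are theoretical. They limit what can be guaranteed for federated training from smoothness and identically distributed data alone.

## References

Barrett, D. and Dherin, B. Implicit gradient regularization. *ICLR*, 2021.

Charles, Z. and Konečný, J. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022. arXiv:2109.03973.

Damian, A., Ma, T., and Lee, J. D. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.

Gu, X., Lyu, K., Huang, L., and Arora, S. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023. arXiv:2303.01215.

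Katok, A. and Hasselblatt, B. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

Li, Z., Wang, T., and Arora, S. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022. arXiv:2110.06914.

Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., and Moulines, E. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Meyn, S. and Tweedie, R. L. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.

Overman, T. and Klabjan, D. Continuous-time analysis of federated averaging. arXiv preprint, 2025.

Reimann, P. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.

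Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Tang, Y.-P. and Peng, G.-J. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765, 2026.

## A Proofs

We omit the client index when only one client is involved, so that $\hat M(w)=-\eta\sum_{j<E}\mathbb E\nabla F(w_j)$. For isotropic noise, put $\delta=\eta\sigma$, $\xi_j=N_j/\sigma$ and $S_j=\sum_{i<j}\xi_i$. Then

$$
w_j=w+\delta S_j-\eta\sum_{i<j}\nabla F(w_i). \tag{5}
$$

We treat $\delta$ as a free real parameter. Expectations are even in $\delta$ because the noise is symmetric. Doob's inequality gives $\mathbb E(S^*)^b\le C_{b,d}E^{b/2}$ for $S^*=\max_{j\le E}\|S_j\|$.

Let $Z(t)=\sqrt h\int_0^t\eta_0\hat V^{1/2}dB$. This martingale is bounded in $L^2$. It therefore converges almost surely, and

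$$
\mathbb P\Big(\sup_t\|Z(t)\|>z\Big)\le Ch/z^2. \tag{6}
$$

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $W\in C^2$ satisfy $\|\nabla^2W\|\le C(1+\|\nabla W\|)$ and $\langle\nabla W,\hat M\rangle\le-\lambda\|\nabla W\|^2+b$, where $\lambda>0$. Put $\mathcal I(t)=\int_0^t\eta_0\|\nabla W(w(s))\|^2ds$. Almost surely,*

$$
\sup_t\Big[W(w(t))+\frac\lambda2\mathcal I(t)-b\varphi(t)\Big]<\infty.
$$

*Proof.* Apply Itô's formula. Since $\eta_0$ and $\hat V$ are bounded, the second-order term is at most

$$
C\eta_0^2(1+\|\nabla W\|)\le C'\eta_0^2+\frac\lambda4\eta_0\|\nabla W\|^2.
$$

The local martingale term $\mathcal M$ has $\langle\mathcal M\rangle\le C\mathcal I$. For each $s>0$, the process $\exp(2s\mathcal M-2s^2\langle\mathcal M\rangle)$ is a nonnegative supermartingale, so it is almost surely bounded. Taking $s=\lambda/(4C)$ shows that $\mathcal M-\frac\lambda4\mathcal I$ is bounded above. Adding these bounds proves the lemma. ∎

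**Lemma A.2.** *Let $\eta E\le1$, and let $F$ have bounded derivatives of each order at least two. For $j\le E$ and $|a|+b\ge1$,*

$$
\|\partial_w^a\partial_\delta^bw_j\|\le C(S^*)^b.
$$

*If $\nabla F$ is changed by at most $\kappa$ everywhere, then $w_j$ changes by at most $C\eta E\kappa$. The constants depend only on $a$, $b$ and the derivative bounds.*

*Proof.* Differentiate (5) and use induction on $|a|+b$. The derivative of $\nabla F(w_i)$ is $\nabla^2F(w_i)\,\partial_w^a\partial_\delta^bw_i$ plus bounded multiples of products of lower derivatives of $w_i$. The $\delta$-orders in each product add up to $b$, so these products are $O((S^*)^b)$. The discrete Grönwall inequality completes the induction. Applied to the difference of two trajectories, it also gives the second claim. ∎

This lemma lets us take expectations of Taylor coefficients.

**Lemma A.3.** *Let $F=\frac12\|y\|^2+f(x,y)$, where $f$ is even in $y$ and $\|\nabla^2f\|\le1/10$. Let $\eta E\le1$. Then*

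$$
\|y-\eta\nabla_yF\|\le(1-\eta/2)\|y\|,\qquad \|y+\hat M_y(x,y)\|\le(1-\eta E/2)\|y\|.
$$

*Along (2), $y(t)\to0$ almost surely. If $y(0)=0$, then $\sup_t\|y(t)\|\le C\sup_t\|Z(t)\|$.*

*Proof.* Evenness gives $\nabla_yf(x,0)=0$ and $\hat M_y(x,0)=0$. Hence $\|\nabla_yf\|\le\|y\|/10$, which proves the first bound.

Let $\Pi$ be the projection onto the $y$ coordinates. The Jacobian of $w\mapsto w_E$ is a product of $E$ matrices of the form $I-\eta\Pi-\eta\nabla^2f$. It differs from $(I-\eta\Pi)^E$ by at most $e^{\eta E/10}-1\le0.11\eta E$. Also $(1-\eta)^E\le1-0.63\eta E$. Integrating the expected Jacobian from $(x,0)$ to $(x,y)$ proves the second bound.

Fix $s$ and put $\tilde y(t)=y(t)-Z_y(t)+Z_y(s)$ for $t\ge s$. The Lipschitz constant of $\hat M$ is at most $C\eta E$, so

$$
\frac12\frac d{dt}\|\tilde y\|^2\le\eta_0\eta E\Big(-\frac12\|\tilde y\|^2+C\|Z(t)-Z(s)\|\,\|\tilde y\|\Big).
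$$

It follows that

$$
\|y(t)\|\le e^{-\eta E(\varphi(t)-\varphi(s))/2}\|y(s)\|+C\sup_{t'\ge s}\|Z(t')-Z(s)\|.
$$

Let $t\to\infty$ and then $s\to\infty$ to obtain $y(t)\to0$. Take $s=0$ for the last claim. ∎

### A.2 One Round on the Screw Loss

Assume $\eta E\le1$ and $\eta\le1/3$. Put

$$
\alpha=1-\eta(1-\epsilon),\qquad\gamma=1-\eta(1+\epsilon),
$$

$$
a_j=\delta^2\sum_{i<j}\alpha^{2i},\qquad b_j=\delta^2\sum_{i<j}\gamma^{2i},\qquad k_j=\alpha a_j+\gamma b_j,
$$

and define

$$
c=c_E=6\epsilon^2\eta^2\sum_{1\le i<j<E}(\alpha\gamma)^{j-1-i}\,k_i\,(a_j-a_i). \tag{7}
$$

For $E\le2$ the sum is empty, so $c_E=0$. Since $\epsilon\le1/20$, we have $e^{-2\eta}\le\gamma<\alpha<1$. Each summand is therefore within absolute constant factors of $\delta^4i(j-i)$. The identity $\sum_{1\le i<j<E}i(j-i)=\binom{E+1}4$ gives

$$
c_E\asymp\epsilon^2\eta^2\delta^4E^4\qquad(E\ge3). \tag{8}
$$

Start a round at $(x,y)$, with rotating coordinates $(u,v)$. Hold $x$, $\eta$ and the $\xi_j$ fixed. Write $O_p$ for a function that vanishes to order $p$ at $(u,v,\delta)=0$.

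Put $\beta_m=\epsilon X_m(x)$. In block $m$, whose index we usually omit, let $\xi_j'+\mathrm i\xi_j''$ be $e^{-\mathrm ix_m}$ times the $y_m$-component of $\xi_j$. These are independent standard normal variables. Define

$$
\begin{aligned}
U_{j+1}&=\alpha U_j+\delta\xi_j',&V_{j+1}&=\gamma V_j+\delta\xi_j'',&(U_0,V_0)&=(u,v),\\
\dot U_{j+1}&=\alpha\dot U_j-3\eta\beta U_j^2V_j,&\dot V_{j+1}&=\gamma\dot V_j-\eta\beta U_j^3,&(\dot U_0,\dot V_0)&=(0,0).
\end{aligned}
$$

The first pair is the linearized trajectory. The second is its response to the quartic term in (3).

Let $w_j=(x_j,y_j)$ and $w_j^\circ=(x_j^\circ,y_j^\circ)$ be the trajectories for $F_X$ and for the loss $F_0$ with $X=0$, driven by the same noise.

**Lemma A.4.** *We have $x_j-x_j^\circ=O_4$ and $e^{-\mathrm ix_m}(y_j-y_j^\circ)_m=\dot U_j+\mathrm i\dot V_j+O_4$. Moreover,*

$$
\begin{aligned}
(x_E-x_E^\circ)_m=\sum_{j<E}\Big[&(\alpha-\gamma)(U_j\dot V_j+\dot U_jV_j)+\eta\beta_m(U_j^4-3U_j^2V_j^2)\\
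&-\eta\sum_l(\partial_m\beta_l)U_{l,j}^3V_{l,j}\Big]+O_5.
\end{aligned}\tag{9}
$$

*Proof.* Both trajectories equal $(x,0)+O_1$. The Hessian $\nabla^2F_0(x,0)$ vanishes on the $x$ directions. In the initial rotating frame of each block, it is $\operatorname{diag}(1-\epsilon,1+\epsilon)$. Hence both trajectories have rotating coordinates $(U_j,V_j)+O_2$.

At $w_j$, the gradient of $F_X-F_0$ has $x$-part $O_4$. Its $y_m$-part in the initial frame is $\beta(3U_j^2V_j,U_j^3)+O_4$. For $e_j=w_j-w_j^\circ$,

$$
e_{j+1}=\big(I-\eta\nabla^2F_0(x,0)+O_1\big)e_j-\eta\nabla(F_X-F_0)(w_j).
$$

Induction gives the first two claims.

Since $\partial_{x_m}u_m=v_m$ and $\partial_{x_m}v_m=-u_m$, near $y=0$ we have

$$
-\eta\,\partial_{x_m}F_X=(\alpha-\gamma)u_mv_m+\eta\beta_m(u_m^4-3u_m^2v_m^2)-\eta\sum_l(\partial_m\beta_l)u_l^3v_l. \tag{10}
$$

The values of $u_mv_m$ at $w_j$ and $w_j^\circ$ differ by $U_j\dot V_j+\dot U_jV_j+O_5$. Summing (10) along the two trajectories and subtracting gives (9). ∎

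The loss $F_0$ is invariant under the isometry of block $m$

$$
(x_m+s,\;e^{\mathrm ix_m}z)\longmapsto(x_m-s,\;e^{\mathrm ix_m}\bar z),\qquad s\in\mathbb R,\ z\in\mathbb C. \tag{11}
$$

This map sends $(u_m,v_m)$ to $(u_m,-v_m)$, and its linear part preserves the law of the noise.

We now compute expectations of the terms in (9). Let $U_0$ and $V_0$ be independent centered Gaussians, possibly zero, that are independent of the noise. Let $(U',V')$ be a linear combination of the pairs $(U^k,V^k)$ belonging to the different clients, and let $(U,V)$ belong to one fixed client. Set

$$
A_j=\mathbb EU_j^2,\qquad R_j=\mathbb E[U_j'\dot V_j+\dot U_jV_j'],
$$

$$
J(U',V')=\sum_{j<E}\Big[(\alpha-\gamma)R_j+3\eta\beta A_j\big(\mathbb E[U_jU_j']-\mathbb E[V_jV_j']\big)\Big].
$$

The functional $J$ is linear. The $U$ processes are independent of the $V$ processes, so the sum in (9) has expectation $J(U,V)$. The Gaussian identities $\mathbb E[U_j^3U_j']=3A_j\mathbb E[U_jU_j']$ and $\mathbb E[U_j^2V_jV_j']=A_j\mathbb E[V_jV_j']$ give

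$$
R_0=0,\qquad R_{j+1}=\alpha\gamma R_j-3\eta\beta A_j\big(\alpha\,\mathbb E[U_jU_j']+\gamma\,\mathbb E[V_jV_j']\big). \tag{12}
$$

**Lemma A.5.** *Suppose that, for some number $\theta$ and all $j$,*

$$
\mathbb E[U_jU_j']=\theta a_j,\qquad\mathbb E[V_jV_j']=\theta b_j,\qquad A_j=A_0+\theta a_j.
$$

*Then $J(U',V')=\theta^2c_EX_m(x)$.*

*Proof.* From $a_{j+1}=\alpha^2a_j+\delta^2$ and $b_{j+1}=\gamma^2b_j+\delta^2$ we obtain

$$
a_{j+1}-b_{j+1}=\alpha\gamma(a_j-b_j)+(\alpha-\gamma)k_j. \tag{13}
$$

Solving (12) and (13) gives

$$
R_j=-3\eta\beta\theta\sum_{i<j}(\alpha\gamma)^{j-1-i}k_iA_i,\qquad
a_j-b_j=(\alpha-\gamma)\sum_{i<j}(\alpha\gamma)^{j-1-i}k_i.
$$

Therefore

$$
J(U',V')=3\eta\beta(\alpha-\gamma)\theta\sum_{i<j<E}(\alpha\gamma)^{j-1-i}k_i(A_j-A_i).
$$

Now substitute $k_0=0$, $\alpha-\gamma=2\eta\epsilon$ and $A_j-A_i=\theta(a_j-a_i)$. ∎

### A.3 Proof of Theorem 4.1

The chain rule gives

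$$
\nabla W=(I-\eta\nabla^2F)\big[\nabla F(w)+\mathbb E\nabla F(w_1)\big]=-\eta^{-1}(I-\eta\nabla^2F)\hat M.
$$

This is the stated identity. It implies $\langle\nabla W,\hat M\rangle\le-\frac\eta2\|\nabla W\|^2$ and $\|\hat M\|\le C\|\nabla W\|$. Differentiating it gives $\|\nabla^2W\|\le C(1+\|\nabla W\|)$.

Normalize $\inf F=0$. Smoothness gives $\|\nabla F\|^2\le2\mu F$, so $W\ge(1-\eta\mu)F\ge0$. Lemma A.1 with $b=0$ shows that, almost surely, $F(w(t))$ is bounded and $\int_0^\infty\eta_0\|\hat M(w(t))\|^2dt<\infty$. For $E=1$, the same argument applies with $W=F$.

Since $F$ is bounded along the path, so are $\nabla F$ and $\hat M$. Since $Z$ converges, the path is uniformly continuous as a function of $\varphi(t)$. In this time variable, $\|\hat M(w)\|^2$ is uniformly continuous and integrable, and hence tends to zero. ∎

### A.4 Proof of Theorem 4.2

By (5), $\hat M$ is smooth in $(w,\eta,\delta)$ and even in $\delta$. Let $m_{p,q}$ be its Taylor coefficient of $\eta^p\delta^{2q}$. After substituting $\delta=\eta\sigma$, only terms with $p+2q\le6$ need to be computed. The remainder is $O(\eta^7)$ uniformly on $\Gamma$.

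We have $m_{0,q}=0$. Also $m_{p,0}=0$ on $\Gamma$, since a noiseless client started there does not move. Define $G^jf(w)=\mathbb Ef(w+\delta S_j)$. The coefficient of $\eta$ is $-\sum_j\nabla G^jF$, so every $m_{1,q}$ is a gradient.

Next consider $q=1$. At $w\in\Gamma$, put $H=\nabla^2F(w)$ and expand $w_j=w+\delta w_j'+\delta^2w_j''+O(\delta^3)$. The covariance of $w_j'$ is $K_j(H)=\sum_{i<j}(I-\eta H)^{2i}$, and

$$
\mathbb Ew_{j+1}''=(I-\eta H)\mathbb Ew_j''-\frac\eta2\nabla^3F[K_j(H)].
$$

A tangent vector $e$ to $\Gamma$ satisfies $He=0$. Hence

$$
\langle e,\mathbb Ew_E''\rangle=-\frac\eta2\sum_{j<E}\operatorname{Tr}\big(K_j(H)\,\partial_eH\big).
$$

This is the derivative along $\Gamma$ of the trace of a polynomial in $H$. It has zero circulation for every $\eta$.

Only $m_{2,2}$ remains. By (5), the coefficient of $\eta^2$ is $\sum_{i<j<E}G^i[(G^{j-i}\nabla^2F)\nabla F]$. Using $G^l=1+\frac{l\delta^2}2\Delta+\frac{l^2\delta^4}8\Delta^2+O(\delta^6)$, we find

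$$
m_{2,2}=\sum_{i<j<E}\Big[\frac{i^2}8\Delta^2(\nabla^2F\,\nabla F)+\frac{i(j-i)}4\Delta\big((\nabla^2\Delta F)\nabla F\big)+\frac{(j-i)^2}8(\nabla^2\Delta^2F)\nabla F\Big].
$$

The first term is a gradient and the third vanishes on $\Gamma$. For the second, on $\Gamma$,

$$
\big\langle e,\Delta\big((\nabla^2\Delta F)\nabla F\big)\big\rangle=2\operatorname{Tr}\big(\nabla^2F\,\partial_e\nabla^2\Delta F\big)+\tfrac12\partial_e\|\nabla\Delta F\|^2.
$$

Integrate around $\Gamma$ and use $\sum_{i<j<E}i(j-i)=\binom{E+1}4$. ∎

### A.5 Proof of Theorem 5.1

Lemma A.3 gives the claims about $\hat M_y$, and (8) gives the size of $c$.

Put $\Psi(x,\delta)=\hat M_x(x,0)$. The symmetry (11) fixes the starting point $(x,0)$, so $\mathbb Ex_E^\circ=x$. Apply Lemmas A.4 and A.5 with $U_0=V_0=0$, $(U',V')=(U,V)$ and $\theta=1$. Since $\Psi$ is even in $\delta$, its Taylor polynomial of degree five in $\delta$ is exactly $cX(x)$.

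We have $\Psi=-\eta\sum_{j<E}\mathbb E\nabla_xF(w_j)$. Lemma A.2 gives $\|\partial_x^a\partial_\delta^6\Psi\|\le C_a\,\eta E\cdot E^3$ for all $x$ and $\delta$. Taylor's theorem yields

$$
\|\Psi-cX\|_{C^r}\le C_r\,\eta E^4\delta^6.
$$

Dividing by (8) gives (4), because $\delta^2/\eta=\eta\sigma^2$.

For the last claim, take a smooth, compactly supported $\omega(x)$ equal to $1$ near $\mathcal B$, and set $F_{X,\mathcal B}=\frac12\|y\|^2+\epsilon\omega\psi$. The gradient $\nabla_x(\omega\psi)$ is $O(\|y\|^2)$ and vanishes for large $x$. We can therefore choose $\epsilon$ so that

$$
\epsilon\|\nabla^2(\omega\psi)\|\le\tfrac1{20},\qquad\epsilon\,|\langle x,\nabla_x(\omega\psi)\rangle|\le\tfrac14\|y\|^2.
$$

Then $\langle\nabla F_{X,\mathcal B}(w),w\rangle\ge0.7\|y\|^2\ge F_{X,\mathcal B}(w)\ge0.47\|y\|^2$. Lemmas A.2 and A.3 still apply. The Taylor coefficients of $\Psi$ depend only on the loss near $(x,0)$, so the computation above remains valid for $x\in\mathcal B$. ∎

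### A.6 Proof of Corollary 5.2

We may assume that $\nu$ is less than $1$ and less than the distance from $\Phi_L(\mathcal K)$ to the complement of $\mathcal K$. Work on the event $\sup\|Z\|\le z$, on which $\sup\|y\|\le Cz$ by Lemma A.3.

Suppose that $x(kL)\in\mathcal K$. For $s\le L$, and for as long as $x$ remains in $\mathcal B$, (4) gives

$$
\Big\|x(kL+s)-x(kL)-\int_0^sX(x(kL+s'))\,ds'\Big\|\le CL(\eta\sigma^2+z/c)+2z.
$$

By Grönwall's inequality, $\|x(kL+s)-\Phi_s(x(kL))\|$ is at most $e^{L\operatorname{Lip}X}$ times the right side. Choose $\eta\sigma^2$ small, and then $z$ small, so that this bound and $Cz$ are both less than $\nu/2$.

The path then cannot leave $\mathcal B$ during the interval. It satisfies the stated estimate, and $x((k+1)L)\in\mathcal K$. Induction on $k$ and (6) complete the proof. ∎

### A.7 Proof of Theorem 6.1

**Upper bound.** Put $\tau=\eta\mu E$, $\varsigma=\eta\sqrt{E\operatorname{Tr}\Sigma}$ and $Y_j=\eta\sum_{i<j}N_i$. Define

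$$
W(w)=\eta\sum_{j<E}\mathbb EF(w+Y_j).
$$

This function has bounded Hessian. Moreover, $W-\eta EF$ is bounded and $\|\nabla W-\eta E\nabla F\|\le\tau\varsigma$.

Let $m=\max_{j<E}\mathbb E\|\nabla F(w_j)\|$. Then $\mathbb E\|w_j-w-Y_j\|\le\eta jm$, so $m\le\|\nabla F(w)\|+\mu\varsigma+\tau m$. Since $\tau\le1/2$, we obtain $m\le2(\|\nabla F(w)\|+\mu\varsigma)$. Consequently,

$$
\|\hat M+\nabla W\|\le\tfrac12\tau\eta Em\le\tau\|\nabla W\|+2\tau^2\varsigma,
$$

and

$$
\langle\nabla W,\hat M\rangle\le-\tfrac12\|\nabla W\|^2+2\tau^2\varsigma\|\nabla W\|\le-\tfrac14\|\nabla W\|^2+4\tau^4\varsigma^2.
$$

Lemma A.1 gives $\limsup F(w(t))/\varphi(t)\le4\tau^4\varsigma^2/(\eta E)$, which is (a).

**The tilted screw.** Let $F_1$ be the loss (3) with $n=1$, $X\equiv1$, and a fixed choice of $\chi$ and $\epsilon$. It is invariant under the screw motions $(x,y)\mapsto(x+s,e^{\mathrm is}y)$. For $0<\kappa\le1/20$, set

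$$
F^\kappa=F_1+\kappa g(x),\qquad g(x)=\sqrt{1+x^2}. \tag{14}
$$

This loss is coercive and $2$-smooth, satisfies $F^\kappa\ge\kappa|x|$, and meets the hypotheses of Lemma A.3. Its $y$-gradient vanishes only at $y=0$, where its $x$-derivative is $\kappa g'(x)$. Thus the origin is its only stationary point. The Hessian there is $\operatorname{diag}(\kappa,1-\epsilon,1+\epsilon)$.

We also use a change of scale. Suppose that $F^\kappa$ is run with step $\eta'\le\eta\mu/2$ and noise amplitude $\delta'$. Put

$$
\lambda=\frac{\eta\sigma}{\delta'},\qquad F(w)=\frac{\eta'}\eta\,\lambda^2F^\kappa(w/\lambda). \tag{15}
$$

Then $F$ is $\mu$-smooth. Under FedAvg on $F$ with parameters $\eta$ and $\sigma$, the variable $w/\lambda$ follows FedAvg on $F^\kappa$ with parameters $\eta'$ and $\delta'$. The same holds for (2).

**Lower bound.** We first work with (14), omit the primes, and put $\tau=\eta E\le1/4$. All constants below are absolute. We need a better remainder estimate than (4) for the drift $\Psi(\delta)=\hat M_x(x,0)$ of $F_1$.

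Let $w=(x,0)$. By screw symmetry, $\mathbb EF_1(w+\delta S_j)$ does not depend on $x$, so $\mathbb E\,\partial_xF_1(w+\delta S_j)=0$. With $D_j=-\eta\sum_{i<j}\nabla F_1(w_i)$, it follows that

$$
\Psi=-\eta\sum_{j<E}\mathbb E\int_0^1\big\langle\nabla\partial_xF_1(w+\delta S_j+sD_j),D_j\big\rangle\,ds.
$$

Lemma A.2 gives $\|\partial_\delta^bD_j\|\le C\tau(S^*)^b$ for $b\ge1$. Since $D_j=0$ at $\delta=0$, we also have $\|D_j\|\le C\tau|\delta|S^*$. Hence $|\Psi^{(6)}(\delta)|\le C\tau^2E^3$ when $\delta^2E\le1$. The Taylor polynomial found in Section A.5 and (8) now give

$$
\Psi(\delta)\ge c'\tau^2(\delta^2E)^2-C\tau^2(\delta^2E)^3.
$$

Choose $\delta=\delta_0/\sqrt E$ with $\delta_0$ a small absolute constant. Then $\Psi\ge2c''\tau^2$ for some $c''>0$.

By Lemma A.2, the tilt changes the drift by at most $C\tau\kappa$. Take $\kappa$ to be a sufficiently small absolute multiple of $\tau$. The drift of $F^\kappa$ then satisfies $\hat M_x(x,0)\ge c''\tau^2$ for all $x$. Since $y(t)\to0$, $\hat M$ is Lipschitz and $Z$ converges, we obtain

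$$
\liminf\frac{x(t)}{\varphi(t)}\ge c''\tau^2,\qquad\liminf\frac{F^\kappa(w(t))}{\varphi(t)}\ge c'''\tau^3.
$$

Return to the given parameters and apply (15) with $\eta'=\eta\mu/2$ and $\delta'=\delta_0/\sqrt E$. Now $\tau=\eta\mu E/2$, and the loss is multiplied by $\tau\eta\sigma^2/\delta_0^2$. The rate of ascent is therefore at least an absolute multiple of $(\eta\mu E)^4\eta\sigma^2$.

In dimension $d$, add $\lfloor d/3\rfloor\ge d/5$ copies of this loss in separate coordinates, and use $\frac\mu2\|\cdot\|^2$ on the remaining coordinates. The drift separates across the copies, so their rates add. This proves (b). ∎

### A.8 Proof of Theorem 6.2

By (15), it suffices to treat $F^\kappa$ with step $\min\{1/\bar E,\eta\mu/2\}$, which we again call $\eta$, and with a noise amplitude $\delta\le1$ of our choice. Set

$$
\kappa=\frac18\min_{3\le E\le\bar E}c_E,\qquad\theta=1-\frac1Q,\qquad r=|y|+\delta.
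$$

By (7), $\kappa$ is a fixed positive multiple of $\delta^4$. Constants below may depend on $\eta$ and $\bar E$, but not on $Q$ or $\delta$.

We modify the coordinate $x$ by a bounded function so that its expected increment is almost constant. This is the standard Poisson equation method (Meyn & Tweedie, 2009, Chapter 17). Steps 1 and 2 concern the untilted loss $F_1$.

**Step 1: the mean velocity.** Put

$$
\ell=\frac{\alpha-\gamma}{1-\alpha\gamma},\qquad\Xi_0=x+\ell\,\chi(|y|)uv.
$$

By screw symmetry, $\mathbb E\,\Xi_0(w^+)-\Xi_0(w)$ depends only on $(u,v,\delta)$.

Consider this quantity for $F_0$ first. It is even in $(u,v)$ and even in $\delta$. By (11), it is odd in $v$. Its only possible Taylor term of degree less than four is therefore a multiple of $uv$. By (10), the coefficient of $uv$ is

$$
(\alpha-\gamma)\sum_{j<E}(\alpha\gamma)^j+\ell\big((\alpha\gamma)^E-1\big)=0.
$$

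Let bars denote averages over clients. By Lemma A.4, replacing $F_0$ by $F_1$ changes $\Xi_0(w^+)$ by the client average of (9), plus

$$
\frac\ell Q\sum_k\big(\bar U_E\dot V_E^k+\dot U_E^k\bar V_E\big)+O_5. \tag{16}
$$

Thus, for $F_1$,

$$
\mathbb E\,\Xi_0(w^+)-\Xi_0(w)=P(u,v,\delta)+O(r^5),
$$

where $P$ is a homogeneous quartic polynomial. The remainder bound is global and uniform in $Q$, because Lemma A.2 bounds all fifth derivatives of the left side. The same lemma bounds the coefficients of $P$.

The linear chain $(u,v)\mapsto(\bar U_E,\bar V_E)$ has invariant law $\pi=\mathcal N(0,\operatorname{diag}(a_\infty,b_\infty)/Q)$. We claim that

$$
\int P\,d\pi=\theta^2c_E. \tag{17}
$$

The part of $P$ that comes from $F_0$ is odd in $v$ and integrates to zero. When $(u,v)\sim\pi$, direct computation gives

$$
\mathbb EU_j^2=\frac{a_\infty}Q+\theta a_j,\quad\mathbb EV_j^2=\frac{b_\infty}Q+\theta b_j,\quad\mathbb E[U_j\bar U_j]=\frac{a_\infty}Q,\quad\mathbb E[V_j\bar V_j]=\frac{b_\infty}Q.
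$$

The contribution of (9) is $J(U,V)$. The contribution of (16) is $\ell R_E$, computed with $(U',V')=(\bar U,\bar V)$. Letting $j\to\infty$ in (13) gives $\ell k_\infty=a_\infty-b_\infty$. Summing the increments in (12) then yields

$$
\ell R_E=-\sum_{j<E}\Big[(\alpha-\gamma)R_j+3\eta\beta A_j\frac{a_\infty-b_\infty}Q\Big]=-J(\bar U,\bar V).
$$

The total is $J(U-\bar U,V-\bar V)$. Lemma A.5 applies to this pair and proves (17).

**Step 2: removing the quartic term.** For a homogeneous quartic $p$, define $\mathcal Lp(u,v,\delta)=\mathbb Ep(\bar U_E,\bar V_E,\delta)$. This operator multiplies $u^iv^j\delta^{4-i-j}$ by $\alpha^{Ei}\gamma^{Ej}$ and adds terms of lower degree in $(u,v)$. The multiplier is less than one unless $i=j=0$.

Solving in decreasing degree gives a quartic $p$ for which $P+\mathcal Lp-p$ is a multiple of $\delta^4$. The coefficients of $p$ are bounded uniformly in $Q$. Integrating against $\pi$ shows that $P+\mathcal Lp-p=\theta^2c_E$.

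Put $\Xi=\Xi_0+\chi(|y|)p(u,v,\delta)$. The rotating coordinates of $w^+$ are $(\bar U_E,\bar V_E)+O_2$. Taylor's theorem and Lemma A.2 give

$$
\mathbb E\,\Xi(w^+)-\Xi(w)=\theta^2c_E+O(r^5).
$$

**Step 3: adding the tilt.** Replacing $F_1$ by $F^\kappa$ moves each local iterate by $O(\kappa)$. We have the bounds

$$
\|\nabla\partial_xF_1\|\le C|y|,\qquad\|\nabla(\Xi-x)\|\le C(|y|+\delta),\qquad\mathbb E\|w_j-(x,0)\|\le Cr,
$$

and $|g''|\le1$. The tilt therefore changes $\mathbb Ex^+$ by $-\eta E\kappa g'(x)+O(\kappa r)$. It changes the expectation of $\Xi-x$ at $w^+$ by $O(\kappa r)$. Since $\kappa r=O(r^5)$, the chain for $F^\kappa$ satisfies

$$
\big|\mathbb E\,\Xi(w^+)-\Xi(w)-\theta^2c_E+\eta E\kappa g'(x)\big|\le C(|y|^5+\delta^5). \tag{18}
$$

Both $\Xi-x$ and $\partial_xF^\kappa$ are bounded. Hence the increments of $\Xi$ have uniformly bounded conditional second moments.

Put $\rho=1-\eta/2$ and $\zeta=Q^{-1}\sum_{k,j}\|\xi_j^k\|$, so that $\mathbb E\zeta^5\le C$. Lemma A.3 gives $|y^+|\le\rho|y|+\delta\zeta$. By convexity,

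$$
|y^+|^5\le\rho|y|^5+(1-\rho)^{-4}\delta^5\zeta^5. \tag{19}
$$

**Step 4: divergence.** Let $Q\ge2$ and $E\ge3$. The variables $\zeta$ are independent and identically distributed across rounds. Summing (19) and applying the strong law gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}|y^{(t)}|^5\le C\delta^5
$$

almost surely. Now sum (18) and apply the strong law for martingale differences with bounded variances. Since $\theta^2\ge1/4$, $\eta E\le1$ and $|g'|\le1$,

$$
\liminf_{T\to\infty}\frac{x^{(T)}}T\ge\frac{c_E}4-\kappa-C\delta^5\ge\kappa-C\delta^5.
$$

The right side is positive for small $\delta$. Together with $F^\kappa\ge\kappa|x|$, this proves (b).

**Step 5: ergodicity.** If $Q=1$ or $E\le2$, then $\theta^2c_E=0$. Consider

$$
\mathcal V=\sqrt{\Lambda^2+\Xi^2}+K|y|^5.
$$

The function $s\mapsto\sqrt{\Lambda^2+s^2}$ has second derivative at most $1/\Lambda$. For a sufficiently large $K$ independent of $\delta$, (18) and (19) give

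$$
\mathbb E\mathcal V(w^+)-\mathcal V(w)\le-\eta E\kappa\,\frac{g'(x)\,\Xi}{\sqrt{\Lambda^2+\Xi^2}}-|y|^5+C\delta^5+\frac C\Lambda.
$$

Choose $\delta$ small and then $\Lambda$ large, so that the last two terms add up to at most $\eta\kappa/2$. The fraction has absolute value at most one, and it tends to one as $|x|\to\infty$, uniformly in $y$. The right side is therefore bounded above everywhere and is at most $-\eta\kappa/4$ outside a compact set.

The last local step adds independent nondegenerate Gaussian noise to $w^+$, so the chain has a positive, jointly continuous transition density. It is thus irreducible and aperiodic, and compact sets are small.

For such a chain, Foster's criterion states the following (Meyn & Tweedie, 2009, Theorems 11.3.4 and 13.3.3). If a finite nonnegative function has expected increment bounded above on a small set, and at most a negative constant outside it, then the chain is positive Harris recurrent. Its law converges in total variation to the unique invariant probability measure from every initial point. Applying this to $\mathcal V$ proves (a).

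All smallness conditions on $\delta$ are uniform in $Q$ and in $E\le\bar E$, so a single loss satisfies both parts. ∎
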